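# Third-Order Tensor Diagonalization: The Elementary Jacobi Rotation From a Difference of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**—De Lathauwer, De Moor, and Vandewalle proved that, under a real or complex Givens rotation, the squared diagonal norm of a $(2\times2\times2)$ cumulant tensor is a quadratic form in a real unit vector. (In the complex case, the last two modes are conjugated.) The best rotation is therefore given by a dominant eigenvector. This paper gives a short proof of their theorem, including the entries of its matrix. The two diagonal entries are taken as coordinates, up to one sign, of a vector in the rotated basis. By a difference of squares, that vector is *linear* in the unit vector, and taking its length finishes the proof. The argument needs no symmetry of the tensor, and it gives the matrix as the real part of the Gram matrix of an explicit two-row matrix.

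**Index Terms**—Givens rotation, higher order statistics, independent component analysis, Jacobi iteration, multilinear algebra.

## I. INTRODUCTION

Consider the noise-free model of *independent component analysis* (ICA) after prewhitening:

$$Z=\mathbf QX. \tag{1}$$

The source vector $X\in\mathbb R^n(\mathbb C^n)$ has independent, zero-mean, unit-variance components with finite fourth moments, and $\mathbf Q$ is an unknown orthogonal (unitary) matrix. The symbols $\cdot^*$, $\cdot^T$, and $\cdot^H$ stand for conjugate, transpose, and conjugate transpose.

When a random vector $Z$ is multiplied by a matrix $\mathbf J$, its cumulant $\tilde c_{pqr}=\mathrm{Cum}\{z_p,z_q^*,z_r^*\}$ becomes

$$c_{klm}=\sum_{p,q,r}\tilde c_{pqr}\,(\mathbf J)_{kp}(\mathbf J)^*_{lq}(\mathbf J)^*_{mr} \tag{2}$$

which is written $\mathcal C=\tilde{\mathcal C}\times_1\mathbf J\times_2\mathbf J^*\times_3\mathbf J^*$. Because the source cumulants are diagonal, Comon [2] proposed to undo the mixing by maximizing the squared norm of the diagonal, one plane rotation at a time. The main result of De Lathauwer, De Moor, and Vandewalle [1, Ths. 1 and 2] is that, at order three, each such step is a real symmetric eigenvalue problem of size 2 (real data) or 3 (complex data).

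Section II states this result together with a factorization that makes it easy to prove. Section III applies the factorization to simultaneous third-order tensor diagonalization (STOTD). Appendix A contains the proofs, which use no result of the cited papers.

The real case goes back to Comon [3]; see [7] for a later treatment in the variable $\tan\alpha$. The proof in [1] expands the squared moduli of two trigonometric cubics and regroups the terms in double angles. The closest later work is by Usevich, Li, and Comon [6, Prop. 4.4]. They obtain the quadratic form from a theorem for arbitrary order and conjugation pattern, in which a third-order criterion corresponds to a Hermitian tensor of order six. Their theorem is more general than the one proved here. For the explicit third-order entries, they refer to earlier work, including [1].

Two ingredients of the present proof are known. One is the description of a rotation by a real unit vector, with which Cardoso and Souloumiac [4], [5] obtained a Gram formula for the joint diagonalization of *matrices*. The other is that reversing this vector exchanges the two basis directions, so that terms of one parity cancel (compare [6] and, at order four, [8, Lemma 4.1]). Applied to the squared moduli, parity shows that some quadratic form exists, but its coefficients must still be extracted from a sixth-order tensor. The step that I believe to be new is to make the cancellation *before squaring*. All dependence on the rotation is then handled in one identity that is linear in the tensor.

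## II. THE OPTIMAL ROTATION OF A THIRD-ORDER TENSOR

Throughout this section, $\tilde{\mathcal C}$ is a $(2\times2\times2)$ tensor and $\mathcal C$ is given by (2), with

$$\mathbf J=\begin{pmatrix}\cos\alpha&-\sin\alpha\,e^{i\phi}\\ \sin\alpha\,e^{-i\phi}&\cos\alpha\end{pmatrix}. \tag{3}$$

In the *real-valued case*, $\phi=0$ and $\tilde{\mathcal C}$ is super-symmetric, i.e., unchanged by every permutation of its indices. The symmetric matrix $\mathbf B$ of [1] has the entries

$$\begin{aligned}
b_{11}&=\tilde c_{111}^2+\tilde c_{222}^2\\
b_{12}&=\tfrac32(\tilde c_{122}\tilde c_{222}-\tilde c_{111}\tilde c_{112})\\
b_{22}&=\tfrac94(\tilde c_{112}^2+\tilde c_{122}^2)+\tfrac32(\tilde c_{111}\tilde c_{122}+\tilde c_{112}\tilde c_{222})+\tfrac14b_{11}.
\end{aligned} \tag{4}$$

Its factor will be

$$\mathbf G=\begin{pmatrix}\tilde c_{111}&-\tfrac12(\tilde c_{222}+3\tilde c_{112})\\[2pt]-\tilde c_{222}&-\tfrac12(\tilde c_{111}+3\tilde c_{122})\end{pmatrix}. \tag{5}$$

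*Theorem 1:* Let $\tilde{\mathcal C}$ be real and super-symmetric, let $\phi=0$, and put $U=(\cos2\alpha,\ \sin2\alpha)^T$. Then $\mathbf B=\mathbf G^T\mathbf G$, and

$$c_{111}^2+c_{222}^2=\|\mathbf GU\|^2=U^T\mathbf BU. \tag{6}$$

*Proof:* This is a special case of Theorem 2; see Appendix A. ■

In the *complex-valued case*, the matrix of [1] is

$$\mathbf B=\begin{pmatrix}
a_1&\operatorname{Im}(v_1+v_2)&\operatorname{Re}(v_1-v_2)\\
\operatorname{Im}(v_1+v_2)&v_4-\operatorname{Re}v_3&\operatorname{Im}v_3\\
\operatorname{Re}(v_1-v_2)&\operatorname{Im}v_3&v_4+\operatorname{Re}v_3
\end{pmatrix} \tag{7}$$

where

$$\begin{aligned}
a_1&=|\tilde c_{111}|^2+|\tilde c_{222}|^2\\
v_1&=\tilde c_{222}\tilde c_{212}^*-\tfrac12\tilde c_{111}\tilde c_{211}^*\\
v_2&=\tilde c_{111}\tilde c_{112}^*-\tfrac12\tilde c_{222}\tilde c_{122}^*\\
v_3&=\tfrac12(\tilde c_{111}^*\tilde c_{122}+\tilde c_{222}\tilde c_{211}^*)+\tilde c_{211}^*\tilde c_{112}+\tilde c_{122}\tilde c_{212}^*\\
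v_4&=\tfrac14(a_1+|\tilde c_{211}|^2+|\tilde c_{122}|^2)+|\tilde c_{112}|^2+|\tilde c_{212}|^2\\
&\qquad+\operatorname{Re}(\tilde c_{111}\tilde c_{212}^*+\tilde c_{222}\tilde c_{112}^*).
\end{aligned} \tag{8}$$

These auxiliary quantities can all be replaced by the three vectors

$$D=\begin{pmatrix}\tilde c_{111}\\-\tilde c_{222}\end{pmatrix},\quad
E=\frac12\begin{pmatrix}\tilde c_{211}\\ \tilde c_{111}+\tilde c_{212}+\tilde c_{221}\end{pmatrix},\quad
F=\frac12\begin{pmatrix}\tilde c_{222}+\tilde c_{112}+\tilde c_{121}\\ \tilde c_{122}\end{pmatrix} \tag{9}$$

from which we form the $(2\times3)$ matrix

$$\mathbf G=\big[\,D,\ \ i(F-E),\ \ -(E+F)\,\big]. \tag{10}$$

*Theorem 2:* Put $U=(\cos2\alpha,\ \sin2\alpha\sin\phi,\ \sin2\alpha\cos\phi)^T$. For every $\tilde{\mathcal C}\in\mathbb C^{2\times2\times2}$,

$$|c_{111}|^2+|c_{222}|^2=\|\mathbf GU\|^2=U^T\operatorname{Re}(\mathbf G^H\mathbf G)\,U. \tag{11}$$

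If $\tilde c_{pqr}=\tilde c_{prq}$ for all indices, as assumed in [1], then $\operatorname{Re}(\mathbf G^H\mathbf G)$ is the matrix $\mathbf B$ of (7).

*Proof:* Appendix A shows that $\mathbf GU=c_{111}R_1-c_{222}R_2$, where $R_1^T,R_2^T$ are the orthonormal rows of $\mathbf J$, and then identifies the entries. ■

The optimal rotation follows at once. The matrix $\mathbf B=\operatorname{Re}(\mathbf G^H\mathbf G)$ is positive semidefinite, so its largest eigenvalue $\lambda$ is also largest in modulus. A corresponding unit eigenvector $U$ maximizes (11) over the unit sphere, and $\lambda UU^T$ is a best rank-1 approximation of $\mathbf B$. With the sign chosen so that $u_1\ge0$, this vector is realized by

$$\cos\alpha=\sqrt{\frac{1+u_1}{2}},\qquad \sin\alpha\,e^{i\phi}=\frac{u_3+iu_2}{2\cos\alpha}. \tag{12}$$

In the real case, the second formula becomes $\sin\alpha=u_2/(2\cos\alpha)$.

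*Remark 1:* The term $\tilde c_{111}^*\tilde c_{122}$ in $v_3$ follows [1, eq. (55)]. In my copy of [1], eq. (30) has $\tilde c_{111}\tilde c_{122}^*$ instead, which is a misprint. To see this, take $\tilde c_{111}=1$, $\tilde c_{122}=i$, all other entries zero, and $\alpha=\phi=\pi/4$. The squared diagonal norm is 1, in agreement with (7), whereas the other conjugation would give 0.

## III. APPLICATION TO SIMULTANEOUS DIAGONALIZATION

This section recalls the STOTD criterion of [1], writes its Jacobi step in factored form, and verifies its contrast property.

### A. The Criterion

For a white random vector $Y$, let $\mathcal C_4^Y=\mathrm{Cum}\{Y,Y^*,Y^*,Y\}$. Fixing the last index gives $n$ third-order tensors, whose squared diagonal norms add up to

$$f(Y)=\sum_{j,l=1}^n\big|(\mathcal C_4^Y)_{jjjl}\big|^2. \tag{13}$$

A unitary transformation of the last index leaves each sum over $l$ unchanged. Maximizing $f$ over unitary transforms of $Z$ is therefore the same as diagonalizing the $n$ slices of $\mathcal C_4^Z$ as far as possible by a common transformation (2).

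### B. The Jacobi Step

A rotation in one coordinate plane changes at most two diagonal entries of each slice. These depend only on the $(2\times2\times2)$ subtensor belonging to that plane. Let $\mathbf G^{(l)}$ be the matrix (10), or (5) for real data, of the $l$th subtensor. Up to a constant, the criterion is then $U^T\mathbf BU$, with

$$\mathbf B=\operatorname{Re}\sum_l\big(\mathbf G^{(l)}\big)^H\mathbf G^{(l)}. \tag{14}$$

Hence (12) again gives the best rotation. Further third-order tensors, with nonnegative weights, can be added to the sum.

*Remark 2:* The resemblance to simultaneous matrix diagonalization, noted in [1, Remark 1], now has an explanation. For a $(2\times2)$ matrix, the difference of the two rotated diagonal entries is linear in $U$ [5]. For a third-order tensor, the same is true once each diagonal entry has been multiplied by its own basis vector.

### C. Contrast Property

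The proof of [1, Th. 3] appeals to a uniqueness theorem for tensor decompositions. That appeal can be avoided by evaluating $f$ exactly. The argument is of the kind familiar from [2] and [4], and is included for completeness.

*Theorem 3 (Contrast):* The function $f$ is unchanged by permutations and unit-modulus scalings of the components. For $X$ as in (1) and $\mathbf Q$ unitary (orthogonal), $f(\mathbf QX)\le f(X)$. If at most one source has zero kurtosis, equality holds only when $\mathbf Q$ is a permutation matrix up to unit-modulus factors.

*Proof:* See Appendix A. ■

## IV. CONCLUSION

Under the transformation (2), (3), the vector $c_{111}R_1-c_{222}R_2$ has the same length as the diagonal of the rotated tensor and is linear in $U$. This proves the quadratic-form theorem of [1] for real and complex data together. It also reduces the construction of the matrix to three inner-product vectors, given by (9), for each tensor involved.

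## APPENDIX A
## PROOFS

*Theorems 1 and 2:*

*Proof:* Let $R_1^T,R_2^T$ be the rows of $\mathbf J$, and put $\mathbf P_k=R_kR_k^H$. The rows are orthonormal, so $\mathbf P_1+\mathbf P_2=\mathbf I$. From $R_1=(\cos\alpha,\,-\sin\alpha\,e^{i\phi})^T$ we get

$$\mathbf K\stackrel{\rm def}{=}\mathbf P_1-\mathbf P_2=2\mathbf P_1-\mathbf I=\begin{pmatrix}u_1&-w^*\\-w&-u_1\end{pmatrix},\qquad w=u_3+iu_2. \tag{15}$$

View the tensor as a linear map $L$ from matrices to vectors, with $L(\mathbf A)_r=\sum_{p,q}\tilde c_{pqr}a_{pq}$. Then (2) says that $c_{kkk}=R_k^HL(\mathbf P_k)$, and hence $c_{kkk}R_k=\mathbf P_kL(\mathbf P_k)$. Since $\mathbf P_1,\mathbf P_2=\tfrac12(\mathbf I\pm\mathbf K)$, a difference of squares gives

$$c_{111}R_1-c_{222}R_2=\mathbf P_1L(\mathbf P_1)-\mathbf P_2L(\mathbf P_2)=\tfrac12\big[L(\mathbf K)+\mathbf KL(\mathbf I)\big]. \tag{16}$$

The left side has squared length $|c_{111}|^2+|c_{222}|^2$, and the right side is linear in $U$. This already proves that the squared diagonal norm is a quadratic form in $U$.

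To read off the coefficients, insert (15):

$$L(\mathbf K)=\begin{pmatrix}u_1(\tilde c_{111}-\tilde c_{221})-w\tilde c_{211}-w^*\tilde c_{121}\\ u_1(\tilde c_{112}-\tilde c_{222})-w\tilde c_{212}-w^*\tilde c_{122}\end{pmatrix}$$

$$\mathbf KL(\mathbf I)=\begin{pmatrix}u_1(\tilde c_{111}+\tilde c_{221})-w^*(\tilde c_{112}+\tilde c_{222})\\ -u_1(\tilde c_{112}+\tilde c_{222})-w(\tilde c_{111}+\tilde c_{221})\end{pmatrix}.$$

Their average is $u_1D-wE-w^*F=\mathbf GU$. As $U$ is real, (11) follows.

It remains only to translate into the notation of [1]. With $s=D^HE+F^HD$, the inner products of the columns of (10) give

$$\operatorname{Re}(\mathbf G^H\mathbf G)=\begin{pmatrix}\|D\|^2&\operatorname{Im}s&-\operatorname{Re}s\\ \operatorname{Im}s&\|E-F\|^2&2\operatorname{Im}(E^HF)\\ -\operatorname{Re}s&2\operatorname{Im}(E^HF)&\|E+F\|^2\end{pmatrix}.$$

If $\tilde c_{pqr}=\tilde c_{prq}$, then $E=(\tfrac12\tilde c_{211},\ \tilde c_{212}+\tfrac12\tilde c_{111})^T$ and $F=(\tilde c_{112}+\tfrac12\tilde c_{222},\ \tfrac12\tilde c_{122})^T$. Term by term, (8) now reads

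$$a_1=\|D\|^2,\qquad v_2-v_1^*=s,\qquad v_3=2E^HF,\qquad v_4=\|E\|^2+\|F\|^2$$

where the two terms $\pm\tfrac12\tilde c_{111}\tilde c_{222}^*$ in $s$ cancel. This gives (7) and completes Theorem 2.

For Theorem 1, set $\phi=0$, so that the middle column of (10) drops out of $\mathbf GU$. For a real super-symmetric tensor, the other two columns are those of (5), and their inner products are (4). ■

*Theorem 3:*

*Proof:* Permutations reorder the terms of (13), and unit-modulus scalings leave each term unchanged. Let $\kappa_k$ be the kurtosis of the $k$th source. Independence and multilinearity give

$$(\mathcal C_4^{\mathbf QX})_{jjjl}=\sum_k\kappa_k|q_{jk}|^2q_{jk}^*\,q_{lk}.$$

As a vector indexed by $l$, this is a combination of the orthonormal columns of $\mathbf Q$. Hence

$$f(\mathbf QX)=\sum_k\kappa_k^2\sum_j|q_{jk}|^6\le\sum_k\kappa_k^2\sum_j|q_{jk}|^2=f(X).$$

Equality forces $|q_{jk}|\in\{0,1\}$ whenever $\kappa_k\ne0$. Each such column is thus a unit-modulus multiple of a canonical basis vector. If this holds for at least $n-1$ columns, orthonormality gives it for all $n$, with distinct basis vectors. ■
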